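# A Critical Perimeter Penalty for Bayesian Detection and Mapping of Spatial Disease Clusters

Claude

*Autonomous unpublished manuscript*

SUMMARY. Bayesian methods for disease clusters of unknown shape penalize each candidate through its area and perimeter, and their conclusions depend heavily on the penalty. We show that exactly one perimeter coefficient survives refinement of the map. The setting is Poisson counts on hexagonal cells, with known and comparable expected counts and bounded relative risks. The prior is a Markov connected component field on nonadjacent clusters without holes, and perimeter is the number of cells on either side of the border. When each such cell costs $\log 2$, the exact posterior satisfies an oracle inequality for any number of clusters of any shape. For one cluster, it attains the minimax rate without logarithmic loss, provided the perimeter is at most of the order of the map's side and the rate exceeds a logarithmic term. For a fixed relative risk and moderately irregular shapes, it detects clusters arbitrarily close to the information-theoretic threshold. With any other fixed nonnegative coefficient, the posterior is inconsistent on sufficiently fine maps, even for one large square cluster. The proofs use critical percolation.

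KEY WORDS: Bayesian model averaging; Disease clustering; Markov connected component field; Minimax rate; Percolation; Phase transition; Poisson.

## 1. Introduction

A search for disease clusters must decide how much irregularity to allow. Kulldorff and Nagarwalla (1995) scan a collection of zones chosen in advance. Duczmal, Kulldorff, and Huang (2006) search connected zones and penalize those that are not compact. Gangnon and Clayton (2000) average over configurations of connected clusters under a Markov connected component field (MCCF) prior (Møller and Waagepetersen, 1998), which scores each cluster by its area and perimeter.

The last approach handles several clusters at once and yields a map of risks, but it leaves the score to the analyst. In the New York leukemia data, Gangnon and Clayton found three high-risk clusters under one score, a single low-risk cluster under another, and jagged clusters when shape was not penalized. Their asymptotic theory holds the map fixed while every cell's population grows, so it cannot distinguish among these scores. Two questions remain. Can a prior of this kind make optimal use of the data when individual cells are uninformative? If so, which prior?

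In this paper, we answer both questions for a model with hexagonal cells and a known background rate. Let $\beta$ be the penalty per border cell. At $\beta=\log2$, the posterior adapts to the perimeter and risk of the clusters and to the size of the cells (Theorems 1 and 2). It also gives a formal assessment of clustering at several locations, with a bound on false clusters (Theorem 3). On fine maps, a larger $\beta$ erases true clusters and a smaller $\beta$ perforates them (Theorem 4).

Optimal boundary estimation is classical (Korostelev and Tsybakov, 1993). Li and Ghosal (2017) obtain Bayesian rates within a logarithmic factor of the optimum for one region that is star shaped about a known point; see also Syring and Martin (2020). Their methods exploit higher smoothness of the boundary, which we do not attempt. For general partitions, Huang and Sang (2025) obtain rates with logarithmic factors under a spanning tree prior. They pool the data into blocks of a tuned size and exclude regions with thin necks. Huang, Peng, and Sang (2026) learn the pooling, using prior information on the size of the boundary. Our estimation bound needs no pooling, no knowledge of the boundary's size, and no restriction on the shape of a hole-free cluster. Its boundary term carries no logarithmic factor.

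Sharp detection thresholds are known for scans over rectangles (Walther, 2010) and over bounded deformations of a ball (Arias-Castro, Candès, and Durand, 2011), and for average likelihood ratios over intervals (Chan and Walther, 2013). Here the posterior that produces the map also comes arbitrarily close to the threshold, for clusters whose ratio of squared perimeter to area may grow slowly.

Everink (2026) discusses the fractal interfaces of spanning tree priors, and Cannon, Pegden, and Tucker-Foltz (2024) show that spanning trees approximate prescribed planar partitions. The change in behavior at a critical length penalty is familiar for self-avoiding walks (Duminil-Copin, Kozma, and Yadin, 2014). We know of no earlier result in which criticality of such a prior is both necessary and sufficient for statistical consistency.

Section 2 describes the model. Section 3 treats the critical penalty and Section 4 all others. In Section 5, we apply the results to a fixed region that is mapped ever more finely. Section 6 concludes, and the proofs are in the Appendix.

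## 2. Statistical Model

Index hexagonal cells by $\mathbb Z^2$, so that $(x,y)$ is adjacent to $(x\pm1,y)$, $(x,y\pm1)$, $(x+1,y-1)$, and $(x-1,y+1)$. Distances are in the maximum norm. The study region is $V=\{0,\dots,L-1\}^2$, where $L\ge2$ is a power of two, and it has $N=L^2$ cells.

We observe independent counts $O_i\sim\text{Poisson}(E_if_i)$. The expected counts $E_i$ are known and the relative risks $f_i$ are not. Put $T=\sum_iE_i$ and $n=T/N$. Throughout, for a fixed $b\ge2$,

$$n/b\le E_i\le bn,\qquad 1/b\le f_i\le b .$$

The mean count $n$ may be arbitrarily small. We write $O(C)$ and $E(C)$ for totals over a set $C$. The loss of a risk surface $\lambda$ is

$$H^2(\lambda,f)=\sum_{i\in V}E_i\big(\sqrt{\lambda_i}-\sqrt{f_i}\big)^2 .$$

A *cluster* is a nonempty connected set $C\subset V$ whose complement in $\mathbb Z^2$ is connected. Its *inner border* consists of its cells that have a neighbor outside $C$. Its *outer border* consists of the cells of $\mathbb Z^2\setminus C$ that have a neighbor in $C$. The area $A(C)$ is the number of cells in $C$, and the perimeter $P(C)$ is the number of cells in the two borders together.

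A *cluster model* $\mathbf c=\{C_1,\dots,C_k\}$, $k\ge0$, is a collection of disjoint, mutually nonadjacent clusters. All other cells, including those outside $V$, form the background. Given $\mathbf c$, the clusters receive independent risks $\mu_j$ from a fixed gamma distribution $g$. The surface $\lambda$ equals $\mu_j$ on $C_j$ and 1 on the background.

### 2.1 *Prior on Clusters*

We use the MCCF

$$\pi(\mathbf c)=\frac1Z\prod_{j=1}^k w(C_j),\qquad w(C)=e^{-S(C)},\qquad S(C)=\beta P(C)+\tau\log\frac{N}{A(C)}+\alpha . \tag{1}$$

Here $\beta\ge0$ and $1<\tau\le2$. We take $\alpha$ large enough that

$$\omega:=K_0e^{-\alpha}/(\tau-1)\le1,$$

where $K_0\ge1$ is an absolute constant fixed after Lemma 1. The posterior is denoted by $\Pi(\cdot\mid\mathbf O)$, and the posterior mean of $\lambda$ by $\hat\lambda$.

Gangnon and Clayton measure size by $\rho=P/(2\pi)$ and shape by $\varsigma=(4\pi A)^{1/2}/P$. In these variables, (1) is a constant plus the size term $2\pi\beta\rho-2\tau\log\rho$ plus the shape term $-2\tau\log\varsigma$. It therefore has their additive form, with perimeter counted in cells.

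### 2.2 *The Value* $\log 2$

Color every cell black or white by tossing a fair coin. Say that a cluster is *realized* if its inner border is black and its outer border is white. This has probability $2^{-P(C)}$. At $\beta=\log2$, the prior thus draws its shapes from the outlines of critical percolation.

Such outlines can follow a prescribed border to accuracy $r$ at a bounded cost in log probability per stretch of length $r$, whatever $r$ is. The prior therefore charges only for the detail that the data can resolve. Any other value of $\beta$ adds a cost or a reward for every border cell, and on a fine map this overwhelms the likelihood.

## 3. Posterior at the Critical Penalty

### 3.1 *Estimation of Risks*

A *block* of side $s$, where $s\le L$ is a power of two, is a translate of $\{0,\dots,s-1\}^2$ by an element of $s\mathbb Z^2$. Let $M(D,r)$ be the number of blocks of side $r$ that meet the inner border of a cluster $D$.

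A *description* is a finite, possibly empty, list of clusters $D_l$, risks $\nu_l\in[1/b,b]$, and block sides $r_l$. With $\delta_l=|\sqrt{\nu_l}-1|$, we require that

(i) $r_l=1$ or $r_l\delta_l\sqrt n\le1$;

(ii) the neighborhoods of radius $4(r_l-1)$ of the $D_l$ are disjoint and mutually nonadjacent.

The surface $h$ of the description equals $\nu_l$ on $D_l$ and 1 elsewhere. Its *length* is

$$\ell=\sum_l\big\{M(D_l,r_l)+\log(N/r_l^2)+\log(2+T)\big\}.$$

Let $R(f)$ be the infimum of $H^2(h,f)+\ell$ over all descriptions.

THEOREM 1: *Let $\beta=\log2$. There is a constant $K$, depending only on $b,\tau,\alpha$, and $g$, such that for all $f$ and all $x\ge0$,*

$$\mathbb E_f\,\Pi\big[H^2(\lambda,f)>K\{R(f)+1+x\}\mid\mathbf O\big]\le Ke^{-x},$$

*and $\mathbb E_fH^2(\hat\lambda,f)\le K\{R(f)+1\}$.*

The true surface need not belong to the model. Suppose that it does, and that its clusters are far enough apart for the largest sides allowed by (i) to satisfy (ii). For one cluster this is automatic. We show in the Appendix that then

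$$R(f)\le K\sum_l\big\{P(D_l)\min(1,\delta_l\sqrt n)+\log(2+T)\big\}. \tag{2}$$

Each cluster is thus fitted at its own resolution. The boundary term cannot be improved. For $0<\delta\le\sqrt b-1$, let $\mathcal F(p,\delta)$ be the set of surfaces with one cluster, of perimeter at most $p$ and risk $\nu\in[1/b,b]$ with $|\sqrt\nu-1|\le\delta$.

THEOREM 2: *Let $\beta=\log2$ and $m=p\min(1,\delta\sqrt n)$. Then*

$$\sup_{f\in\mathcal F(p,\delta)}\mathbb E_fH^2(\hat\lambda,f)\le K\{m+\log(2+T)\},$$

*where $K$ depends only on $b,\tau,\alpha$, and $g$. If $p\le10L$ and $m$ exceeds an absolute constant, every estimator has maximum expected loss at least $\kappa m$ over $\mathcal F(p,\delta)$, where $\kappa>0$ depends only on $b$. If also $m\ge\log(2+T)$, then $\hat\lambda$ is therefore minimax up to a constant factor.*

The prior involves none of $p$, $\delta$, and $n$.

### 3.2 *Detection of Clusters*

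The information in a cluster $D$ with risk $\nu$ is $I=E(D)(\nu\log\nu-\nu+1)$.

THEOREM 3: *Let $\beta=\log2$, and fix $\nu\in[1/b,b]$ with $\nu\ne1$ and $0<\varepsilon<1$.*

(a) *For every $f$, the posterior mean number of clusters contained in $\{i:f_i=1\}$ has expectation at most $\omega$.*

(b) *Let $f=\nu$ on a cluster $D$ of area $A$ and perimeter $P$, with arbitrary values in $[1/b,b]$ elsewhere. There is a constant $K$, depending only on $b,\nu$, and $g$, such that if $x\ge0$ and*

$$(1-\varepsilon)I\ge\tau\log(N/A)+\alpha+\frac{KP^2}{\varepsilon A}+x,$$

*then*

$$\mathbb E_f\,\Pi\big(\text{no cluster comes within }1+\varepsilon\sqrt A\text{ of }D\mid\mathbf O\big)\le e^{-x}+\frac{K}{\varepsilon^2I}.$$

(c) *Let all $E_i$ be equal. Consider testing $f\equiv1$ against risk $\nu$ on one unknown block of area $A$. If $N/A\to\infty$ and $I\le(1-\varepsilon)\log(N/A)$, the smallest possible sum of the type I and maximum type II error probabilities tends to 1.*

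By (a), the test that rejects when $\Pi(k\ge1\mid\mathbf O)\ge1/2$ has level at most $2\omega$. Suppose that $N/A\to\infty$ and $P^2/A=o\{\log(N/A)\}$. By (b), its power tends to 1 once $\liminf I/\log(N/A)>\tau$. The standard bound (c) shows that $\tau$ could not be replaced by a number below 1, and $\tau$ may be chosen as near 1 as we like. Part (b) applies to each true cluster separately, however many others are present.

## 4. Posterior at Other Penalties

The next result allows an extra term in the score. Further logarithmic penalties on area or compactness therefore cannot repair a wrong value of $\beta$.

THEOREM 4: *Replace $S(C)$ by $S(C)+U(C)$, where $0\le U(C)\le a\log N$ for a fixed $a$. Let $\eta=|\beta-\log2|>0$.*

(a) *If $\beta>\log2$ and $J=\sum_iE_i(f_i-1)^2$, then for every $p>0$,*

$$\mathbb E_f\,\Pi\Big\{\sum_jA(C_j)\ge p^2\;\Big|\;\mathbf O\Big\}\le\exp\{(1+J-\eta p)/2\}.$$

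(b) *If $0\le\beta<\log2$ and $\zeta>0$, there are $\varepsilon>0$ and $K$, not depending on $N$, $T$, or $f$, such that every square $Q\subset V$ of side at least $\zeta L$ satisfies*

$$\mathbb E_f\,\Pi(\text{fewer than }\varepsilon N\text{ cells of }Q\text{ are in the background}\mid\mathbf O)\le K(1+T)/N .$$

## 5. Example: Refining a Fixed Study Region

Fix $\nu\ne1$ and $\zeta>0$. Let the risk be $\nu$ on a cluster that contains a square of side at least $\zeta L$ and has perimeter at most $L/\zeta$, and 1 elsewhere. A digitized disc or square is an example. Increasing $N$ with $T$ fixed amounts to recording the same cases more precisely.

COROLLARY: *Fix $\beta,\tau$, and $\alpha$ in (1), and let $T\to\infty$.*

(a) *If $\beta=\log2$, then $H^2(\lambda,f)/T=O(T^{-1/2})$ in posterior probability, whatever the number of cells.*

(b) *If $\beta<\log2$ and $N/T\to\infty$, or if $\beta>\log2$ and $N/T^2\to\infty$, then $\mathbb E_f\Pi\{H^2(\lambda,f)/T\ge\kappa\mid\mathbf O\}\to1$ for some $\kappa>0$.*

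*In particular, when $N/T^2\to\infty$, the posterior is consistent for the loss $H^2/T$ if and only if $\beta=\log2$.*

*Proof.* Part (a) follows from Theorem 1 and (2), since $L\sqrt n=\sqrt T$. For (b), apply Theorem 4(b), or Theorem 4(a) with $p=\zeta L/2$ and $J\le b^2T$. In either case, a fixed fraction of the true cluster is assigned risk 1. ∎

An excessive penalty does harm before the map is this fine. Let $\beta>\log2$, $n\to0$, and $L\ge1/n$. Let the true cluster be a square of side $s=\lfloor\kappa/n\rfloor$, with $\kappa$ small. Theorem 4(a) with $p=s/2$ shows that the posterior misses at least three quarters of it, for a loss of order at least $1/n$. At $\beta=\log2$, the loss is $O\{n^{-1/2}+\log(2+T)\}$.

## 6. Conclusions

In the model studied here, the perimeter coefficient is determined by the requirement that inference should survive more precise recording of locations. At that value, a prior based only on area and perimeter attains the estimation rate of Theorem 2 and nearly attains the detection threshold of Theorem 3.

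The results concern the exact posterior, and we give no guarantee for an algorithm that approximates it. Our model also differs from that of Gangnon and Clayton (2000), who allow irregular cells, an unknown background rate, and adjacent clusters, and who measure perimeter by length. For length on a hexagonal map, the natural candidate coefficient is the logarithm of the connective constant found by Duminil-Copin and Smirnov (2012). We have not proved the corresponding theorems.

## APPENDIX

The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. In Lemmas 1–7 they are absolute. For a block $B$, we write $3B,5B,\dots$ for the concentric squares with $3,5,\dots$ times its side.

### *Percolation Estimates*

We use four classical facts about the fair coloring (Kesten, 1982; Grimmett, 1999; Bollobás and Riordan, 2006).

- **Russo–Seymour–Welsh (RSW).** A rectangle is crossed lengthwise by a path of a given color with probability bounded below in terms of its aspect ratio alone.
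- **Harris.** Events that are increasing in the set of black cells are positively correlated. With RSW, an annulus of fixed proportions contains a circuit of a given color with probability bounded below.
- **Van den Berg–Kesten (BK).** The probability that increasing events, each depending on finitely many cells, occur on disjoint sets of cells is at most the product of their probabilities.
- **Lowest crossing.** If a rectangle has a black left–right crossing, it has a lowest one. Conditioning on that crossing leaves the colors above it independent and fair.

The lattice is a planar triangulation, so paths that cross share a cell. Both borders of a cluster are connected, since they line the simple closed curve that bounds its hexagons. A square containing either border contains the cluster. Every row and column that meets a cluster meets its inner border, so $A\le P^2$.

Distinct realized clusters have disjoint inner borders. Indeed, a black path cannot leave a realized cluster $C$. If the inner border of a realized $C'$ meets that of $C$, it therefore lies in $C$. Since $C$ has no holes, $C'\subset C$, and by symmetry $C'=C$.

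LEMMA 1: *There are absolute constants $u_0>0$ and $K_1$ such that, for $1<\sigma\le2$ and $0<u\le u_0$,*

$$\mathbb E\prod_{C\text{ realized}}\big[1+u\{A(C)/N\}^\sigma\big]\le\exp\{K_1u/(\sigma-1)\}.$$

*Proof.* Assign to each cluster a block $B$ that meets its inner border. Its side $s$ is 1 if $A(C)\le100$, and otherwise the largest power of two with $25s^2<A(C)$. In both cases $A(C)\le100s^2$.

If $C$ is realized and $s=1$, the cell $B$ is black. If $s>1$, the inner border contains a black path from $B$ to the outside of $5B$. Either event has probability at most some absolute $q<1$. Let $X_B$ count the realized clusters assigned to $B$. Their inner borders are disjoint, so BK gives

$$\Pr(X_B\ge x_B\text{ for all }B)\le\prod_Bq^{x_B}.$$

Put $u_B=u\min(1,100s^2/N)^\sigma$ and $u_0=(1-q)/2$. We have

$$(1+u_B)^{X_B}=1+\sum_{x\ge1}u_B(1+u_B)^{x-1}1_{\{X_B\ge x\}} .$$

Multiplying over $B$ and taking expectations gives the bound $\exp(K\sum_Bu_B)$. Finally, $\sum_Bu_B\le Ku\sum_s(s^2/N)^{\sigma-1}\le Ku/(\sigma-1)$. ∎

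Letting $u\to0$ yields

$$\sum_C2^{-P(C)}\{A(C)/N\}^\sigma\le K_1/(\sigma-1). \tag{3}$$

Set $K_0=\max(1,K_1,3/u_0)$. At $\beta=\log2$, it follows that

$$\sum_Cw(C)\le\omega,\qquad 1\le Z\le e . \tag{4}$$

LEMMA 2: *For block sides $r\le s$, $M(D,s)\le4+8M(D,r)r/s$. In particular, $M(D,s)\le4+8P(D)/s$.*

*Proof.* The blocks counted by $M(D,r)$ form a connected set. Going around a spanning tree lists them in a sequence of length at most $2M(D,r)$ in which successive blocks touch. Any $s/r$ successive blocks lie in a square of side $s$, which meets at most four blocks of side $s$. ∎

LEMMA 3: *For every cluster $D$ and block side $r$, there is a family $\mathcal C(D,r)$ of clusters with*

$$\sum_{C\in\mathcal C(D,r)}2^{-P(C)}\ge e^{-KM(D,r)} .$$

*Each member has $A(C)\ge\kappa r^2$ and differs from $D$ only within distance $4(r-1)$ of the inner border of $D$. Hence $|C\triangle D|\le K(r^2-1)M(D,r)$.*

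*Proof.* For $r<128$, take $\mathcal C=\{D\}$ and use $P(D)\le7r^2M(D,r)$. Let $r\ge128$, and consider the square grid in the plane whose vertices are the centers of the blocks of side $r$.

Let $X_0$ be the union of the closed faces whose four corner blocks lie in $D$. Its complement is connected. To see this, center an open square of side $2r$ at each block not contained in $D$. These squares miss $X_0$ and cover the interior of every other face. Their union is connected because the complement of $D$ is.

Next take the blocks of $V$ that meet $D$, together with the blocks of $V$ that touch them at a side or corner. Their centers span a connected subgraph of the grid. Add these vertices to $X_0$. Then add edges of the subgraph one at a time, each joining two different components, until the result $X$ is connected. No step encloses a new region, so the complement of $X$ is connected. Consequently, for $0<t<r/2$, the points within distance $t$ of $X$ form a closed disc $X^t$ bounded by a simple polygon. All its cells lie in $V$.

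Call a block $B$ of side $r$ *near* if $5B$ meets the inner border of $D$. There are at most $25M(D,r)$ near blocks. For any other block, $5B$ is inside $D$ or disjoint from it. In the first case $B\subset X$, and in the second $B$ misses every $X^t$.

The boundaries of $X^{r/8}$ and $X^{3r/8}$ thus run through near blocks and have length at most $KrM(D,r)$. Surround them with tubes of half-width $r/16$, which are disjoint. A circuit around either tube can be built from at most $KM(D,r)$ overlapping crossings of rectangles of bounded aspect ratio. By RSW, Harris, and independence, with probability at least $e^{-KM(D,r)}$ the inner tube has such a circuit in black and the outer tube has one in white.

On this event, fill the holes of the black component that contains the inner circuit. The result is a realized cluster that contains the cells of $X^{r/32}$ and lies in $X^{7r/16}$. It has area at least $\kappa r^2$. It differs from $D$ only in near blocks, hence within $3r-1\le4(r-1)$ of the inner border. Let $\mathcal C$ consist of all clusters with these two properties, and apply the union bound. ∎

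The next lemma says that percolation outlines have solid patches on both sides. Let $\xi<1$ be a power of two. Call a block $B$ of side $s$ *thick* if $\xi s<1$ or if the following holds. Every one-colored path in $7B$ from $3B$ to the outside of $5B$ is connected, by cells of its color in $7B$, to a circuit of its color in $7B$ that surrounds a block of side $\xi s$. Thickness depends only on the colors in $7B$. The proof adapts the use of lowest crossings in Kesten (1987).

LEMMA 4: *For every $p>0$, there is a $\xi$ such that each block is thick with probability at least $1-p$.*

*Proof.* Assume $\xi s\ge1$. A path of the stated kind crosses, in the short direction, one of the four $s\times5s$ rectangles that cover $5B\setminus3B$. It suffices to treat black left–right crossings of one rectangle with $s$ columns, with failure probability $p/8$.

Let $\Gamma_1$ be the lowest black crossing, and $\Gamma_{j+1}$ the lowest one strictly above $\Gamma_j$. Every black crossing meets some $\Gamma_j$. Each $\Gamma_j$ divides the infinite vertical strip through the rectangle into an upper and a lower part. Given $\Gamma_1,\dots,\Gamma_j$, the colors in the upper part are independent and fair. By RSW, the conditional probability that $\Gamma_{j+1}$ exists is bounded away from 1. The expected number of these crossings is therefore at most $K$.

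Condition on $\Gamma_1,\dots,\Gamma_j$, and let $z$ be a highest cell of $\Gamma_j$ in the middle $s/2$ columns. At least $s/4$ of those columns lie on one side of $z$, say the right. Their cells that are higher than $z$ belong to the upper part.

Recolor all cells outside the upper part independently. For $u=\xi s,4\xi s,16\xi s,\dots$ with $u\le s/64$, consider the event that the new coloring has both

- a black circuit around $z$ at distances between $7u$ and $9u$, and
- a black circuit around $z+(8u,8u)$ at distances between $2u$ and $4u$.

Each event has probability at least $\kappa$. The events are independent, since each depends only on cells at distances between $4u$ and $12u$ from $z$.

Suppose one of them occurs. The small circuit lies in the upper part, surrounds a block of side $\xi s$, and crosses the large circuit. The large circuit lies in the strip and meets $\Gamma_j$. If we follow it from the small circuit until it first meets $\Gamma_j$, we stay in the upper part, where the two colorings agree. Thus $\Gamma_j$ has the required connection in $7B$.

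The failure probability is at most $K(1-\kappa)^{\log_4\{1/(64\xi)\}}$, which tends to 0 with $\xi$. ∎

### *Estimation*

We combine prior mass with tests, as in Ghosal, Ghosh, and van der Vaart (2000). As in Giné and Nickl (2011), the tests come from concentration of coarse statistics. Ours are totals over dyadic partitions of the kind used by Donoho (1997). The main difficulty is that prior draws have fractal borders, so we cannot assume that they have short descriptions. Instead we show that, for nearly every prior draw, a long border that is absent from the truth must be visible in the block totals.

A *tree* is a set of blocks in $V$ that includes every block containing one of its members. There are at most $16^m$ trees with $m$ blocks, since it suffices to record which children of each member are present. Put

$$\Lambda(\mathbf c)=\sum_j\log\{eN/A(C_j)\}\ge k .$$

Given a model, its risks, and a number $\Theta>2$, call a block of side $s$ *active* if it meets the inner border of some $C_j$ with $s|\sqrt{\mu_j}-1|\sqrt n\ge\Theta$. The active blocks form a tree $\mathcal T$.

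LEMMA 5: *There is a family $\mathcal B\subset\mathcal T$ whose squares $7B$ are disjoint and for which $|\mathcal T|\le K_2\{|\mathcal B|+\Lambda(\mathbf c)\}$. The constant $K_2\ge1$ is absolute.*

*Proof.* Go through $\mathcal T$ in order of increasing side, and select a block if its square $7B$ misses those of the blocks already selected. Every $B\in\mathcal T$ of side $s$ then has a selected block $B'\subset15B$ of side $s'\le s$. Let $C_j$ be a cluster that makes $B'$ active. There are three cases.

1. $s'\ge s/1024$. Each $B'$ accounts for at most $11\cdot15^2$ such blocks $B$.
2. $C_j\subset17B$. For given $j$ there are at most $17^2$ such blocks of each side, and the side satisfies $A(C_j)/17^2\le s^2\le N$. This case accounts for at most $K\Lambda(\mathbf c)$ blocks.
3. Neither holds. Then the inner border of $C_j$ leads from $15B$ to the outside of $17B$. It meets at least 1024 blocks of side $s/1024$ in $17B$, all of them active. Each of these serves at most $17^2$ blocks $B$. This case accounts for at most $(289/1024)|\mathcal T|$ blocks.

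Add the three counts and rearrange. ∎

Put $\kappa_1=1/(5K_2)$, choose $p$ with $32p^{\kappa_1}\le e^{-3}$, and fix $\xi$ by Lemma 4. None of these choices involves $\Theta$.

Call a coloring *$t$-good* if no tree with $m\ge t$ blocks contains $\kappa_1m$ or more nonthick blocks whose squares $7B$ are disjoint. Call a model *$t$-regular* if $\Lambda(\mathbf c)\le t$ and some $t$-good coloring realizes all its clusters. Let $\gamma=(\tau-1)/2$.

LEMMA 6: *For $\beta=\log2$ and $t\ge1$, $\pi(\mathbf c\text{ is not }t\text{-regular})\le Ke^{-\gamma t}$.*

*Proof.* By (3) with $\sigma=1+\gamma$,

$$\sum_{\mathbf c}\pi(\mathbf c)e^{\gamma\Lambda(\mathbf c)}\le\exp\Big[\sum_Cw(C)\{eN/A(C)\}^\gamma\Big]\le e^4 .$$

Hence $\pi(\Lambda>t)\le e^{4-\gamma t}$.

Blocks with disjoint squares $7B$ are thick independently. A coloring therefore fails to be $t$-good with probability at most $\sum_{m\ge t}16^m2^mp^{\kappa_1m}\le2e^{-3t}$.

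Write $w(C)=2^{-P(C)}v(C)$ and $Y=\prod_{C\text{ realized}}\{1+v(C)\}$. Since $(1+v)^2\le1+3v$, Lemma 1 gives $\mathbb EY^2\le e^3$. The clusters of a model are nonadjacent, so their color requirements are compatible. They are all realized with probability at least $\prod_j2^{-P(C_j)}$. The models realized by no $t$-good coloring thus have total prior mass at most $\mathbb E(Y1_{\{\text{not }t\text{-good}\}})$. By Cauchy–Schwarz, this is at most $Ke^{-3t/2}$. ∎

For a family $\mathcal G$ of disjoint blocks in $V$, let $\|\mathcal G\|$ be the size of the smallest tree containing it. Write $\lambda(B)=\sum_{i\in B}E_i\lambda_i$ and

$$d_{\mathcal G}^2(\lambda,f)=\sum_{B\in\mathcal G}\big\{\sqrt{\lambda(B)}-\sqrt{f(B)}\big\}^2 .$$

By Cauchy–Schwarz, $d_{\mathcal G}\le H$. Define $d_{\mathcal G}(\mathbf O,\lambda)$ in the same way, using the totals $O(B)$.

LEMMA 7: *Under any positive surface $\lambda$ and for any $z\ge0$, the event*

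$$\mathcal A(\lambda,z)=\big\{d_{\mathcal G}^2(\mathbf O,\lambda)\le12\|\mathcal G\|+2z\text{ for all }\mathcal G\big\}$$

*has probability at least $1-e^{-z}$.*

*Proof.* Let $X$ be Poisson with mean $\mu$. Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give $\Pr\{(\sqrt X-\sqrt\mu)^2\ge y\}\le2e^{-y}$. Hence $\mathbb E\exp\{(\sqrt X-\sqrt\mu)^2/2\}\le3$. At most $32^m$ families have $\|\mathcal G\|=m$. The failure probability is therefore at most $\sum_{m\ge1}96^me^{-6m-z}\le e^{-z}$. ∎

LEMMA 8: *Let $t\ge1$, and let $\lambda$ be a surface on a $t$-regular model, with arbitrary positive risks. Let $h$ be the surface of a description of length $\ell$. If $y\ge0$ and*

$$d_{\mathcal G}^2(\lambda,h)\le96\|\mathcal G\|+y\quad\text{for all }\mathcal G, \tag{5}$$

*then $H^2(\lambda,h)\le K(t+y+\ell)$, where $K$ depends only on $b$.*

*Proof.* Put $K_3=49+\log_2(1/\xi)$, and choose $\Theta>2$ so that

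$$\kappa_1\xi^2(\Theta-2)^2/(4b)\ge96K_3+1 .$$

We use the following observation twice. If a cluster surface is not constant on a square, then every one of its clusters that meets the square has an inner border cell there.

*Step 1: $m=|\mathcal T|$ is at most $y+(t+\ell)/\kappa_1$.* We may assume $\kappa_1m\ge t+\ell$. The family of Lemma 5 then has at least $4\kappa_1m$ members. Fix a $t$-good coloring that realizes the model, and discard

- the nonthick members, of which there are fewer than $\kappa_1m$;
- those for which $7B$ contains a whole cluster $C_j$, of which there are at most $k\le t$;
- those for which, for some $l$, the side is at least $r_l$ and $7B$ meets the inner border of $D_l$.

In the last case $7B$ contains one of the blocks counted by $M(D_l,r_l)$, so there are at most $\ell$ such members. At least $\kappa_1m$ blocks remain.

Let $B$ be a remaining block, of side $s$, made active by $C_j$. We claim that $7B$ contains two blocks of side $\max(1,\xi s)$, one inside $C_j$ and one inside the background. If $\xi s<1$, take an inner border cell in $B$ and a neighbor outside $C_j$.

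Otherwise, both borders of $C_j$ lead from $3B$ to the outside of $5B$. Thickness attaches a black circuit to the inner border and a white circuit to the outer border. The black circuit lies in $C_j$, and so does its interior. The white circuit lies in the background, because a white path cannot enter a realized cluster. A cluster meeting its interior would lie wholly in $7B$, which has been excluded. This proves the claim.

Any $D_l$ whose inner border meets $7B$ has $r_l>s$, so $\delta_l\le1/(s\sqrt n)$ by (i). By the observation, the values of $\sqrt h$ on $7B$ span an interval of length at most $2/(s\sqrt n)$. The values of $\sqrt\lambda$ on the two small blocks differ by at least $\Theta/(s\sqrt n)$. On one of them, say $B^\circ$, the value is therefore at least $(\Theta-2)/(2s\sqrt n)$ away from that interval. This block lies in $V$, since $\lambda=h=1$ outside $V$. Hence

$$\big\{\sqrt{\lambda(B^\circ)}-\sqrt{h(B^\circ)}\big\}^2\ge\xi^2(\Theta-2)^2/(4b).$$

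Let $\mathcal G$ consist of the blocks $B^\circ$, which are disjoint. Each lies in at most $\log_2(1/\xi)$ blocks of side less than $s$. Any other block containing $B^\circ$ is one of the 49 blocks that tile $7B'$, where $B'\in\mathcal T$ is the block of the same side containing $B$. Thus $\|\mathcal G\|\le K_3m$. Now (5) gives $(96K_3+1)m\le96K_3m+y$, that is, $m\le y$.

*Step 2: from block totals to cells.* Let $\mathcal T_0$ be the tree of blocks that, for some $l$, have side at least $r_l$ and meet the inner border of $D_l$. Summing Lemma 2 over sides gives $|\mathcal T_0|\le K\ell$.

Starting from $V$, repeatedly split into four each block of $\mathcal T\cup\mathcal T_0$ that is not a single cell. The resulting partition $\mathcal P$ satisfies

$$\|\mathcal P\|\le1+4(m+|\mathcal T_0|)\le K(t+y+\ell).$$

On a member of side $s$, the observation shows that $\sqrt\lambda$ varies by at most $2\Theta/(s\sqrt n)$ and $\sqrt h$ by at most $2/(s\sqrt n)$. Therefore

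$$H^2(\lambda,h)\le2d_{\mathcal P}^2(\lambda,h)+2b(2\Theta+2)^2|\mathcal P| .$$

A second use of (5) completes the proof. ∎

*Proof of Theorem 1.* Put $R=R(f)+1$, and choose a description with $H^2(h,f)+\ell\le R$. Let $\mathcal N$ be the set of surfaces that have exactly one cluster from each $\mathcal C(D_l,r_l)$, with risk in $[\nu_l,\nu_l+(1+T)^{-1/2}]$, and no other clusters. By (ii), these are valid models, and different choices give different models.

Lemma 3 and (4) give $\pi(\mathcal N)\ge e^{-KR}$. Lemma 3 and (i) give $H^2(\lambda,h)\le K(\ell+1)$ on $\mathcal N$. All risks involved lie in $[1/b,b+1]$. If $\mathcal L_\lambda$ is the likelihood ratio of $\lambda$ to $f$, then on $\mathcal N$,

$$\mathbb E_f\mathcal L_\lambda^{-1}=\exp\Big\{\sum_iE_i(f_i-\lambda_i)^2/\lambda_i\Big\}\le e^{KR}.$$

By the inequalities of Jensen and Markov, there is a $K_4\ge1$ such that, with probability at least $1-e^{-x}$,

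$$\int\mathcal L_\lambda\,d\pi\ge e^{-K_4R-x}. \tag{6}$$

Set $z=K_4R+2x$ and $t=z/\gamma$. Call a surface *excluded* if its model is not $t$-regular or if $\mathcal A(\lambda,z)$ and $\mathcal A(f,z)$ are disjoint. Lemmas 6 and 7 give

$$\mathbb E_f\Big(1_{\mathcal A(f,z)}\int_{\text{excluded}}\mathcal L_\lambda\,d\pi\Big)=\int_{\text{excluded}}\Pr\nolimits_\lambda\{\mathcal A(f,z)\}\,d\pi\le Ke^{-z}.$$

Together with (6) and Lemma 7, this shows that the excluded surfaces have expected posterior mass at most $Ke^{-x}$.

For any other surface, the triangle inequality gives $d_{\mathcal G}^2(\lambda,f)\le48\|\mathcal G\|+8z$ for all $\mathcal G$. Thus (5) holds with $y=16z+2R$, and Lemma 8 yields $H^2(\lambda,f)\le K(R+x)$. The bound for $\hat\lambda$ follows by integrating over $x$ and using the convexity of $H^2$ in $\lambda$. ∎

*Proof of (2) and Theorem 2.* Let $r_l$ be the largest side allowed by (i). If $r_l=L$, then $M(D_l,r_l)=1$ and $\log(N/r_l^2)=0$. Otherwise $1/r_l\le\min(1,2\delta_l\sqrt n)$, and so $N/r_l^2\le4bT$. Lemma 2 now gives (2), and Theorem 1 gives the upper bound.

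For the lower bound, let $\delta'=\min(\delta,n^{-1/2})$, and take the power of two $r$ with $1/2<r\delta'\sqrt n\le1$. Then $m\le p/r\le2m$. Put $q=\lfloor\kappa p/r\rfloor$ for a small absolute $\kappa$. Form a horizontal bar of $2q$ blocks of side $r$, and attach any subset of the $q$ blocks lying above alternate blocks of the bar. For large $m$, these $2^q$ clusters fit in $V$ and have perimeter at most $p$.

Give each of them risk $(1+\delta')^2$. Two surfaces that differ in one block have $1/(4b)\le H^2\le b$, so their laws have Hellinger affinity $e^{-H^2/2}\ge e^{-b/2}$. The loss is additive over blocks. Assouad's lemma (Tsybakov, 2009, Chapter 2) therefore bounds the maximum expected loss below by a constant multiple of $q$. ∎

### *Detection*

Let

$$F(C)=\int\mu^{O(C)}e^{-(\mu-1)E(C)}g(d\mu).$$

The posterior probability of a model is proportional to $\prod_jw(C_j)F(C_j)$.

*Proof of Theorem 3.* (a) Deleting $C$ from the models that contain it is an injective map, so $\Pi(C\in\mathbf c\mid\mathbf O)\le w(C)F(C)$. If $f=1$ on $C$, then $\mathbb E_fF(C)=1$. Sum over such $C$ and use (4).

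(b) Let $\theta\le1/4$ be a small constant, and let $r$ be the largest block side not exceeding $\max(1,\theta\varepsilon A/P)$. Recall that $A/P\le\sqrt A\le P$. By Lemmas 2 and 3, $M(D,r)\le KP^2/(\theta\varepsilon A)$, and every $C\in\mathcal C=\mathcal C(D,r)$ has $|C\triangle D|\le K\theta\varepsilon A$. For small $\theta$, this implies $A(C)\ge A/2$. Also, $C$ lies within $\varepsilon\sqrt A$ of $D$.

Restrict the measure $w(C)g(d\mu)$ to $\mathcal C\times[\nu,\nu+\theta\varepsilon]$. Let $G$ be the average of $O(C)\log\mu-(\mu-1)E(C)$ under this measure, normalized. Since $I\ge\kappa nA$, we can fix $\theta$, depending only on $b$ and $\nu$, so that

$$\mathbb E_fG\ge I-K\theta\varepsilon nA\ge(1-\varepsilon/2)I,\qquad\operatorname{var}_fG\le KI .$$

The logarithm of the total mass of the restricted measure is at least $-\tau\log(N/A)-\alpha-KP^2/(\varepsilon A)$. By the inequalities of Jensen and Chebyshev, $\sum_{C\in\mathcal C}w(C)F(C)\ge e^x$, except with probability $K/(\varepsilon^2I)$.

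Any $C\in\mathcal C$ can be added to a model that has no cluster within $1+\varepsilon\sqrt A$ of $D$, and the enlarged model determines both $C$ and the original. The posterior probability of such models is therefore at most $1/\sum_{C\in\mathcal C}w(C)F(C)$.

(c) The $q=N/A$ blocks have likelihood ratios that are independent under the null hypothesis. Under its own alternative, each log ratio has mean $I$ and variance at most $KI$. Replace each ratio by 0 when it exceeds $q^{1-\varepsilon/2}$. By Chebyshev's inequality, the truncated ratios have null mean tending to 1. Their average has null variance at most $q^{-\varepsilon/2}$. Hence the average of the original ratios tends to 1 in $L^1$, which gives the claim. ∎

### *Other Penalties*

Here $w=e^{-S-U}$, so $N^{-K}e^{-\beta P(C)}\le w(C)\le e^{-\beta P(C)}$. Write $w(\mathbf c)=\prod_jw(C_j)$. Two lemmas are needed for $0\le\beta<\log2$.

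LEMMA 9: *Every block $B\subset V$ of sufficiently large side $s$ satisfies $\sum_{C\subset B}e^{-\beta P(C)}\ge e^{\kappa s^2}$. The required side and $\kappa>0$ depend only on $\eta$.*

*Proof.* Fix a power of two $r$. In the central square of side $s/2$, draw a comb $D$ whose teeth and gaps have width $10r$ and height $s/4$. For large $s$, every $C\in\mathcal C(D,r)$ lies in $B$. Apart from pieces of length $4r$ at their ends, it contains the midlines of the teeth and omits those of the gaps. Thus $P(C)\ge\kappa_0s^2/r$, with $\kappa_0$ absolute.

Since $M(D,r)\le s^2/r^2$, Lemma 3 bounds the sum below by $\exp(\eta\kappa_0s^2/r-Ks^2/r^2)$. Choose $r\ge2K/(\eta\kappa_0)$. ∎

LEMMA 10: *For small $\varepsilon$ and large $N$, the event $\mathcal E$ in Theorem 4(b) has prior probability at most $e^{-\kappa N}$.*

*Proof.* We clear a hexagon at small cost and then insert the clusters of Lemma 9.

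Let $W_u$ be the hexagon of cells within $u$ lattice steps of a central cell of $Q$, and let $u_1=\lfloor\zeta L/3\rfloor$. Fix a block $B\subset W_{u_1-2}$ of side at least $\kappa L$.

Take $\mathbf c\in\mathcal E$, and let $X$ be the union of its clusters. The background is connected, since a path can bypass each cluster along its outer border. Let $u\ge u_1$ be least such that $W_{u+1}$ meets the background. Then $W_u\subset V$ has fewer than $\varepsilon N$ background cells, and $X\setminus W_u$ has connected complement.

We now add to $X\setminus W_u$ some cells of the ring $W_u\setminus W_{u-1}$. First add each corner for which only the middle one of its three outer neighbors is in $X$. This keeps the complement connected. Then add ring cells one at a time for as long as this can be done with the complement remaining connected. Call the result $X'$.

*Claim: all cells of $X'$ on or adjacent to the ring lie in one component.* The neighbors of a cell that belong to $X'$ form arcs in its cycle of six neighbors. Adding an omitted ring cell would close a circuit that separates two of its neighbors outside $X'$. Such a cell therefore has two different arcs in the same component of $X'$.

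It cannot have three arcs, which would require its neighbors to alternate. A noncorner cell has two consecutive inner neighbors outside $X'$, and the corners at which alternation is possible were added first. So all its neighbors in $X'$ lie in one component.

Label each ring cell by its own component if it is in $X'$, and by that of its neighbors otherwise. Consecutive ring cells have the same label if either is in $X'$. If neither is, at least one is a noncorner cell. That cell can have two arcs only if the outer neighbor common to the pair is in $X'$, so the labels again agree. This proves the claim.

The components of $X'$ form a model $\mathbf c'$. It arises from $\mathbf c$ by replacing the clusters that meet $W_{u+1}$ with one cluster. Outside $W_{u+1}$, every border cell of the new cluster is a border cell of a replaced one. Inside $W_{u+1}$, it has at most $KL$ border cells. Hence $w(\mathbf c)\le e^{KL}w(\mathbf c')$.

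Given $\mathbf c'$, the model $\mathbf c$ is determined by $u$ and by its background cells in $W_u$. There are at most $KL(e/\varepsilon)^{\varepsilon N}$ possibilities.

Finally, any cluster contained in $B$ can be added to $\mathbf c'$, and different pairs give different models. By Lemma 9, $Z\ge N^{-K}e^{\kappa N}\sum w(\mathbf c')$, where the sum is over the distinct images $\mathbf c'$. Consequently

$$\pi(\mathcal E)\le\exp\{KL+\varepsilon N\log(e/\varepsilon)-\kappa N\},$$

and $\kappa$ does not depend on $\varepsilon$. ∎

*Proof of Theorem 4.* In both parts we transfer a small prior probability to the posterior, as in Castillo (2008).

(a) The event implies $\sum_jP(C_j)\ge p$. The null model contributes 1 to the posterior normalizing constant. The posterior probability of the event is therefore at most the sum of $\prod_jw(C_j)F(C_j)$ over models with $\sum_jP(C_j)\ge p$. Each weight $w(C)$ is at most $e^{-\eta P(C)}$ times the critical weight. By (4), the sum has expectation at most $e^{1-\eta p}$ when $f\equiv1$.

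The likelihood ratio of $f$ to the null surface has second moment $e^J$ under the null. Apply Cauchy–Schwarz, using the fact that a probability is at least its square.

(b) The gamma distribution has finite means for $\mu$ and $|\log\mu|$, so $\mathbb E_f\int|\log\mathcal L_\lambda|\,d\pi\le KT$. Take $\kappa$ from Lemma 10. By the inequalities of Jensen and Markov, $\int\mathcal L_\lambda\,d\pi\ge e^{-\kappa N/2}$, except with probability $KT/N$. Moreover, $\mathbb E_f\int_{\mathcal E}\mathcal L_\lambda\,d\pi=\pi(\mathcal E)\le e^{-\kappa N}$. For large $N$, therefore,

$$\mathbb E_f\Pi(\mathcal E\mid\mathbf O)\le KT/N+e^{-\kappa N/2}\le K(1+T)/N .$$

Increasing $K$ covers the remaining values of $N$. ∎
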